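# Dimension-Free and Instance-Wise Bounds for Multi-task Learning with Trace Norm Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Trace norm regularization is the standard convex method for learning $T$ linear regression tasks from $m$ samples each. Liu (2023) set out to bound its error without isotropic features, task diversity or a large number of tasks, but the formal theorem there applies to at most three tasks. In the same Gaussian model, we prove a bias–variance bound for every feature covariance, every parameter matrix and every $T$, once $m\gtrsim\log T$. The bound has no logarithmic factor and no explicit dependence on the dimension or the condition number. For regularly decaying spectra and for well-conditioned ones, it is attained at each individual parameter matrix, up to constant factors and a bounded number of degrees of freedom per task. For eigenvalues $i^{-\alpha}$, we also determine the worst-case rate over low-rank matrices. No choice of penalty makes this rate minimax, whereas truncating and whitening the features does.

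**Keywords:** Multi-task learning; Trace norm regularization; Anisotropic features

## 1. Introduction

Multi-task learning (MTL) compensates for small samples by sharing information between tasks. In the linear model, the task parameters are the columns of a matrix $M^*\in\mathbb R^{d\times T}$ of small rank $r$, and the trace norm is the usual convex penalty.

The analysis of Rohde and Tsybakov (2011) under restricted isometry needs $m\ge d$. Boursier et al. (2022) allow $m<d$. They assume isotropic features, bounded columns and $T\gtrsim d$, and prove the Frobenius bound
$$\tilde O\Big(\sigma\sqrt{r(d^2/m+T)/m}+\sqrt{rd(d+T)}/m\Big)$$
for a column-constrained estimator. They conjecture that a factor $\sqrt{d/m}$ in the second term is unnecessary.

Liu (2023) considers Gaussian features with a general covariance $\Sigma$ and states the rate $\sigma\sqrt{r(d+T)/(mT)}$. The formal result, Theorem 3 of that paper, has three restrictions:

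1. Its hypothesis $T^{-1/2}-m^{-1/2}\ge 3/(4\sqrt2)$ forces $T\le3$. For large $T$ the stated rate is impossible, by Theorem 7 below.
2. Passing from its curvature bound to the Frobenius norm needs a lower bound on the spectrum, say $\Sigma\succeq I$.
3. It assumes $m\ge128\,rT\operatorname{tr}\Sigma$, which then exceeds $d$.

Dimension-free bounds of order $m^{-1/2}$ are due to Maurer and Pontil (2013) and Du et al. (2021). Yousefi et al. (2018) obtain faster rates for Lipschitz losses. These are uniform upper bounds over norm balls. Recent sharp results concern other estimators or the recovery of the shared subspace (Niu et al., 2024; Ding et al., 2026; Cai et al., 2026). To our knowledge, they leave the following question open.

> *For a given covariance and a given parameter matrix, how large is the error of the trace norm estimator?*

**Contributions.** We answer this question in terms of $\bar M$, the solution of the same program with infinitely many samples. Write $\|M\|_\Sigma=\|\Sigma^{1/2}M\|_F$, so that $\|\hat M-M^*\|_\Sigma^2/T$ is the average excess risk.

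**Theorem 1 (Informal upper bounds)** *For all $\Sigma$, $M^*$ and $T$, and every penalty above an explicit threshold, with high probability*
$$\|\hat M-M^*\|_\Sigma^2\lesssim\|\bar M-M^*\|_\Sigma^2+\frac{\sigma^2}{m}(\mathrm{df}+T),$$
*where $\mathrm{df}$ is an explicit effective number of parameters.*

This contains the bound of Liu (2023), up to constants, under the restrictions listed above. For $\Sigma=I$ and $m\gtrsim\log T$, it proves the Gaussian case of the conjecture of Boursier et al. (2022), without their constraint or logarithm. Its main use is for ill-conditioned $\Sigma$.

**Theorem 2 (Informal lower bounds)** *For regularly decaying or well-conditioned spectra, Theorem 1 is tight at every $M^*$, up to an additive $O(\sigma^2T/m)$. For eigenvalues $i^{-\alpha}$ with $\alpha>1$, bounded rank and bounded columns, the worst-case excess risk of the optimally tuned estimator and the minimax risk have the respective orders*
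$$m^{-\frac{\alpha+1}{\alpha+2}}+m^{-\frac{\alpha}{\alpha+1}}T^{-\frac1{\alpha+1}}\qquad\text{and}\qquad m^{-1}+(mT)^{-\frac{\alpha}{\alpha+1}}.$$

Two-sided bounds of this kind are known for ridge regression (Tsigler and Bartlett, 2023) and the Lasso (van de Geer, 2018; Bellec, 2018). We follow van de Geer in using the noiseless solution as the benchmark.

## 2. Main Results

For a matrix $M$, let $M_t$ be its $t$-th column. The matrix $M_{\le k}$ keeps the first $k$ rows and sets the others to zero, and $M_{>k}=M-M_{\le k}$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_*$ for the trace norm and $\|\cdot\|_{2,\infty}$ for the largest row norm. Also $\langle M,M'\rangle_\Sigma=\langle \Sigma M,M'\rangle$. The positive constants $C,c$ may change between lines and are universal unless stated otherwise.

We observe
$$y_t=X_tM^*_t+\epsilon_t\in\mathbb R^m,\qquad t=1,\dots,T.$$
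The rows of the $X_t$ are $\mathcal N(0,\Sigma)$, the entries of the $\epsilon_t$ are $\mathcal N(0,\sigma^2)$, and all are independent. For $\lambda>0$, the estimator is
$$\hat M\in\arg\min_M\ \frac1{2m}\sum_{t}\|y_t-X_tM_t\|^2+\lambda\|M\|_*.\tag{1}$$
This is the estimator of Liu (2023), with the penalty parameter multiplied by $T/2$.

After rotating and restricting to the range of $\Sigma$, we may take $\Sigma=\operatorname{diag}(\mu_1,\dots,\mu_d)$ with $\mu_1\ge\dots\ge\mu_d>0$. Set $\mu_i=0$ for $i>d$. Fix a confidence parameter $u\ge T$. *With high probability* means with probability at least $1-Ce^{-u}-CTe^{-cm}$.

### 2.1. Upper Bounds

Define
$$\bar M=\arg\min_M\ \tfrac12\|M-M^*\|_\Sigma^2+\lambda\|M\|_*,\qquad b=\|\bar M-M^*\|_\Sigma,$$
and let $s_1,\dots,s_q$ be the nonzero singular values of $\bar M$. Put $C_0=500$, $\ell=\lfloor m/128\rfloor$ and
$$\Lambda_n^2=\frac1m\Big(u\mu_{n+1}+\sum_{i>n}\mu_i\Big),\qquad \bar\sigma^2=\sigma^2+\max_t\|M_t^*\|_\Sigma^2 .$$
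Thus $\bar\sigma^2$ is the largest variance of a response. Let $k\ge0$ be the least integer with $\lambda\ge C_0\sigma\Lambda_k$, and set
$$\mathrm{df}=kT+\sum_{j\le q}\sum_{i>k}\min\Big\{1,\frac{\mu_is_j}{\lambda}\Big\},\qquad \mathcal V=\frac{\sigma^2}m(\mathrm{df}+u),\qquad R=b^2+\mathcal V.$$
In this count, every task fits the top $k$ features on its own. The $j$-th shared direction then costs as much as one ridge regression with parameter $\lambda/s_j$.

**Theorem 3** *Let $\Sigma$, $M^*$ and $T$ be arbitrary, and let $\lambda\ge C_0\bar\sigma\Lambda_\ell$. With high probability, every solution of (1) satisfies*
$$\|\hat M-M^*\|_\Sigma^2\le CR.$$
*This remains true if the noise variances depend on the task and are at most $\sigma^2$.*

**Corollary 4** *On the same event:*

*(a) $\|\hat M-M^*\|_\Sigma^2\le C\big(\sigma^2(kT+u)/m+\lambda\|M^*\|_*\big)$.*

*(b) If $\operatorname{rank}M^*\le r$ with $r\ge1$, and also $\lambda\ge C_0\sigma\Lambda_0$, then $\|\hat M-M^*\|_F\le C\lambda\sqrt r/\mu_d$.*

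If $m\ge128d$, as in Liu (2023), then $\Lambda_\ell=0$. For every $T$ and every signal size, the smallest penalty allowed in (b) then gives
$$\|\hat M-M^*\|_F\le\frac{C\sigma}{\mu_d}\sqrt{\frac{r(u\mu_1+\operatorname{tr}\Sigma)}m}.$$
If $\Sigma=I$ and $d$ is arbitrary, it gives $C\bar\sigma\sqrt{r(d+u)/m}$. Some dependence on the signal size is unavoidable when $m<d$, because a rank-one $M^*$ may have a single nonzero column.

### 2.2. Lower Bounds

The first lower bound reverses Theorem 3 at each $M^*$.

**Theorem 5** *Let $a\ge1$, $\alpha>1$ and $u\le aT$. There are $C_1\ge C_0$ and $c_1>0$, depending only on $(a,\alpha)$, with the following property. Suppose that $\lambda\ge C_1\bar\sigma\Lambda_\ell$ and that one of these conditions holds:*

*(i) $\mu_i\le a(j/i)^\alpha\mu_j$ for all $i\ge j\ge1$;*

*(ii) $\mu_1\le a\mu_d$ and $\lambda\ge C_1\sigma\Lambda_0$.*

*Then for each $M^*$, with high probability, every solution of (1) satisfies*
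$$c_1R\le\|\hat M-M^*\|_\Sigma^2+\frac{\sigma^2u}m\le CR.$$

Condition (i) covers polynomial decay with exponent above one and exponential decay, in any dimension.

The next result treats all penalties at once, including data-dependent ones. Let
$$\Theta_r=\{M:\operatorname{rank}M\le r,\ \max_t\|M_t\|\le1\}.$$

**Theorem 6** *Let $\sigma=1$, $d\ge4m$ and $\mu_i=i^{-\alpha}$ for $i\le d$, where $\alpha>1$. Let $1\le r\le\min\{T,m^{1/(\alpha+1)}\}$ and*
$$\kappa=(mr)^{\frac1{\alpha+2}}+(mr/T)^{\frac1{\alpha+1}}.$$
*With constants depending only on $\alpha$, each inequality below holds with probability at least $1-Ce^{-c\kappa}-CTe^{-cm}$.*

*(a) For a deterministic $\lambda$ and each $M^*\in\Theta_r$, $\ \|\hat M-M^*\|_\Sigma^2/T\le C\kappa/m$.*

*(b) For some $M^*\in\Theta_r$, $\ \|\hat M-M^*\|_\Sigma^2/T\ge c\kappa/m$ simultaneously for all $\lambda>0$ and all solutions of (1).*

For comparison, we give the minimax rate for every spectrum at bounded signal-to-noise ratio.

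**Theorem 7** *Let $1\le r\le T$ and*
$$\psi=\max_{1\le K\le d}\ \min\Big\{\frac{\sigma^2\min(K,r)(K+T)}{mT},\ \mu_K\Big\}.$$
*For every estimator $\tilde M$, some $M^*\in\Theta_r$ gives $\|\tilde M-M^*\|_\Sigma^2/T\ge\psi/64$ with probability at least $1/7$. If $\Sigma$ is known, applying (1) to truncated and whitened features gives, for each $M^*\in\Theta_r$ and with high probability,*
$$\|\tilde M-M^*\|_\Sigma^2/T\le C(1+\mu_1/\sigma^2)(u/T)\,\psi.$$

In the setting of Theorem 6, put $K_*=(mT/r)^{1/(\alpha+1)}$. Separating $K\le K_*$ from $K>K_*$ gives $\psi\le r/m+K_*^{-\alpha}$. If $d\ge K_*$, the choices $K=r$ and $K=\lfloor K_*\rfloor$ show that this is the order of $\psi$. For bounded rank and many tasks, estimator (1) therefore loses a factor of order $m^{1/(\alpha+2)}$, however it is tuned.

## 3. Proofs

The probability bounds are void for bounded $m$ once $C$ is large. In statements about (1) we may therefore assume that $m$ is large, so that $\ell\ge\max\{1,m/256\}$. We use two standard tools. The first is proved in Appendix A.

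**Lemma 8** *(a) Let $g$ be a standard Gaussian vector, $0\preceq\Omega\preceq I$ and $x>0$. Each of the inequalities*
$$\tfrac12\operatorname{tr}\Omega-2x\le g^\top\Omega g\le2\operatorname{tr}\Omega+3x$$
*fails with probability at most $e^{-x}$.*

*(b) Let $W\in\mathbb R^{d\times T}$ be centered Gaussian, with $\operatorname{Var}\langle W,M\rangle\le\|M_{>n}\|_\Sigma^2$ for all $M$. Then $\|W\|\le3\sqrt m\,\Lambda_n$ with probability at least $1-e^{-u}$.*

**Lemma 9 (Gordon's and Slepian's inequalities; Gordon, 1985)** *Let $\Phi,\Psi$ be centered Gaussian processes with continuous paths on a product of compact sets. Suppose that*
$$\mathbb E\,\Phi(H,z)\Phi(H',z')\ge\mathbb E\,\Psi(H,z)\Psi(H',z'),$$
*with equality when $H=H'$. For continuous $f$, the event that $\max_z\Phi(H,z)\ge f(H)$ for all $H$ is at least as likely as the corresponding event for $\Psi$. The same is true with $\le f(H)$ in place of $\ge f(H)$.*

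### 3.1. Proof of Theorem 3

The optimality conditions bound every row of a factor of $\hat M$. We show that this supplies restricted strong convexity (RSC) with no constraint on the estimator. We then bound the noise using the curvature of the trace norm at $\bar M$.

Define
$$\mathcal XH=[X_tH_t/\sqrt m]_t,\qquad N=[X_t^\top\epsilon_t/m]_t=\Sigma^{1/2}Z,\qquad v=\sigma^2/m.$$
With probability at least $1-CTe^{-cm}$,
$$\|y_t\|^2\le2m\bar\sigma^2\quad\text{and}\quad m\sigma^2/2\le\|\epsilon_t\|^2\le2m\sigma^2\quad\text{for all }t.\tag{2}$$
Given noise vectors satisfying (2), the entries of $Z$ are independent centered Gaussians with variances in $[v/2,2v]$. All bounds on $Z$ are obtained under this conditioning. This subsection uses only the upper bounds in (2), which accounts for the last sentence of Theorem 3.

Set
$$E=\hat M-M^*,\qquad D=M^*-\bar M,\qquad \Delta=E+D,\qquad \zeta=\|E\|_\Sigma.$$
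Let $\bar M=USV^\top$ be a compact singular value decomposition, with $P=UU^\top$, $Q=VV^\top$, $P^\perp=I-P$ and $Q^\perp=I-Q$. Write $\hat M=AB^\top$, where $A$ and $B$ are its left and right singular vectors scaled by the square roots of the singular values (Srebro et al., 2004).

There are subgradients $\hat Y\in\partial\|\hat M\|_*$ and $\bar Y\in\partial\|\bar M\|_*$ such that
$$\lambda\hat Y=N-\mathcal X^*\mathcal XE,\qquad\lambda\bar Y=\Sigma D,\qquad\lambda UV^\top=\Sigma DQ.\tag{3}$$
The last identity holds because $\bar YQ=UV^\top$. Introduce the nonnegative quantities
$$\beta=\lambda\big(\|\hat M\|_*-\langle UV^\top,\hat M\rangle\big),\qquad\beta'=\lambda\big(\|\bar M\|_*-\langle\hat Y,\bar M\rangle\big).$$
Pairing the first identity in (3) with $\Delta$ gives
$$\langle\mathcal XE,\mathcal XE+\mathcal XD\rangle+\beta+\beta'+\langle DQ,\Delta\rangle_\Sigma=\langle N,\Delta\rangle.\tag{4}$$

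**Proposition 10** *On the event (2),*
$$\|B\|_{2,\infty}^2\le\frac{\bar\sigma^2}{2\lambda},\qquad\|VS^{1/2}\|_{2,\infty}^2\le\frac{\bar\sigma^2}{4\lambda},\tag{5}$$
$$\|P^\perp A\|_F^2+\|Q^\perp B\|_F^2\le2\beta/\lambda,\tag{6}$$
$$\|\Sigma^{-1/2}U\|_F\le b/\lambda,\qquad q\le n+\mu_{n+1}b^2/\lambda^2\quad\text{for all integers }n\ge0.\tag{7}$$

**Proof** Since $\hat Y^\top\hat M=BB^\top$,
$$\lambda(BB^\top)_{tt}=\tfrac1m\langle y_t-X_t\hat M_t,X_t\hat M_t\rangle\le\|y_t\|^2/(4m).$$
In the same way, $\lambda(VSV^\top)_{tt}=\langle M_t^*-\bar M_t,\bar M_t\rangle_\Sigma\le\|M_t^*\|_\Sigma^2/4$. This proves (5).

We have $\|A\|_F^2=\|B\|_F^2=\|\hat M\|_*$. Hence the right side of (6) exceeds the left side by $\|U^\top A-V^\top B\|_F^2$.

The first part of (7) follows from (3). The second follows from the first and $\operatorname{tr}(U^\top\Sigma^{-1}U)\ge\sum_{i\le q}\mu_i^{-1}$. ∎

**Lemma 11 (Two-sided RSC condition)** *Fix subspaces $F_1,\dots,F_T\subset\mathbb R^d$ of dimension at most $m/32$, each containing the first $\min(\ell,d)$ coordinate vectors. With high probability,*
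$$\big|\,\|\mathcal XH\|_F-\|H\|_\Sigma\big|\le\tfrac12\|H\|_\Sigma+3\Lambda_\ell\|A'\|_F\|B'\|_{2,\infty}$$
*for all matrices $H,A',B'$ such that $(H-A'B'^\top)_t\in F_t$ for every $t$.*

**Remark.** The product on the right defines the mixed norm that Lee et al. (2021) impose as a constraint. Here (5) controls it automatically. Gordon's inequality was used for RSC by Raskutti et al. (2010), and with a split covariance by Koehler et al. (2021). The blockwise comparison below is of the type studied by Akhtiamov et al. (2024).

**Proof** Let $\pi(H)$ be the infimum of $\|A'\|_F\|B'\|_{2,\infty}$ over admissible pairs. Rescaling and concatenating factors shows that $\pi$ is a seminorm, so it is continuous. By homogeneity, take $\|H\|_\Sigma=1$.

Put $w_t=\Sigma^{1/2}H_t$ and $G_t=X_t\Sigma^{-1/2}$. Let $\gamma_t\in\mathbb R$, $h_t\in\mathbb R^m$ and $g_t\in\mathbb R^d$ be further independent standard Gaussians. For $z\in\mathbb R^{m\times T}$ with $\|z\|_F=1$, define
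$$\Phi=\sum_t\big(z_t^\top G_tw_t+\gamma_t\|z_t\|\|w_t\|\big),\qquad\Psi=\sum_t\big(\|w_t\|h_t^\top z_t+\|z_t\|g_t^\top w_t\big).$$
The covariance of $\Phi$ minus that of $\Psi$ equals
$$\sum_t\big(\|z_t\|\|z_t'\|-\langle z_t,z_t'\rangle\big)\big(\|w_t\|\|w_t'\|-\langle w_t,w_t'\rangle\big).$$
This is nonnegative and vanishes when $H=H'$, so Lemma 9 applies.

Let $\Pi_t$ be the orthogonal projection onto $\Sigma^{1/2}F_t$, and let $W_t=\Sigma^{1/2}(I-\Pi_t)g_t$. Then $W_t\perp F_t$, and $W$ satisfies the hypothesis of Lemma 8(b) with $n=\ell$. With high probability, $\|W\|\le3\sqrt m\Lambda_\ell$ and, for all $t$,
$$\|\Pi_tg_t\|\le\sqrt m/4,\qquad\big|\|h_t\|-\sqrt m\big|\le\sqrt m/8.$$
For an admissible pair,
$$g_t^\top w_t=\langle\Pi_tg_t,w_t\rangle+\langle A'^\top W_t,B'^\top e_t\rangle.$$
Since $\|A'^\top W\|_F\le\|A'\|_F\|W\|$, we obtain
$$\Big(\sum_t(g_t^\top w_t)^2\Big)^{1/2}\le\sqrt m\,\big(\tfrac14+3\Lambda_\ell\pi(H)\big).$$
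The maximum over $z$ of the first part of $\Psi$ is $(\sum_t\|w_t\|^2\|h_t\|^2)^{1/2}$. Therefore
$$\big|m^{-1/2}\max_z\Psi-1\big|\le\tfrac38+3\Lambda_\ell\pi(H)\quad\text{for all }H.$$
Lemma 9 transfers both sides of this inequality to $\Phi$. Finally, $m^{-1/2}\max_z\Phi$ differs from $\|\mathcal XH\|_F$ by at most $\max_t|\gamma_t|/\sqrt m$, which is at most $1/8$ with high probability. ∎

Let $F_t$ be spanned by the first $\min(\ell,d)$ coordinate vectors, $M_t^*$, $\bar M_t$ and, if $q\le2\ell$, the columns of $U$. Its dimension is at most $4\ell\le m/32$. Write $\omega=\bar\sigma^2\Lambda_\ell^2/\lambda^2\le C_0^{-2}$. We claim that
$$\|\mathcal XD\|_F\le\tfrac32b,\qquad\big|\,\|\mathcal XE\|_F-\zeta\big|\le\tfrac12\zeta+3\sqrt{\omega(\beta+b^2)}.\tag{8}$$
The first inequality holds because $D_t\in F_t$. For the second, there are two cases.

- If $q\le2\ell$, apply Lemma 11 with $(A',B')=(P^\perp A,B)$, and use (5) and (6).
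- If $q>2\ell$, apply it with $(A,B)$. By (5), $\|A\|_F^2=\|B\|_F^2\le T\bar\sigma^2/(2\lambda)$, so the last term in the lemma is at most $\frac32\sqrt{\omega T\bar\sigma^2}$. By (7), $b^2\ge\ell\lambda^2/\mu_{\ell+1}\ge C_0^2\bar\sigma^2T\ell/m\ge T\bar\sigma^2$.

**Lemma 12 (Noise bound)** *With high probability,*
$$\langle N,\Delta\rangle\le\frac\beta{50}+\Big(\frac{3b}{100}+\sqrt{6\mathcal V}\Big)\|\Delta\|_\Sigma+600\,\mathcal V.$$

**Proof** Define $J\in\mathbb R^{d\times q}$ by $J_{ij}=(NV)_{ij}$ if $i>k$ and $\mu_is_j<\lambda$, and $J_{ij}=0$ otherwise. Then
$$N=\Sigma^{1/2}Z^0+JV^\top+N',\qquad N'=N_{>k}Q^\perp.$$
Here $Z^0$ is the orthogonal projection of $Z$ onto the span of the matrices $e_ie_t^\top$ with $i\le k$ and the matrices $e_iV_j^\top$ with $i>k$ and $\mu_is_j\ge\lambda$.

Both $JV^\top$ and $N'$ are obtained by applying a deterministic orthogonal projection to each row of $N_{>k}$. Lemma 8(b) gives
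$$\max\{\|J\|,\|N'\|\}\le3\sqrt2\,\sigma\Lambda_k\le\rho:=\lambda/100.$$
The left side of the next display is a quadratic form in $Z$, with eigenvalues in $[0,1]$ and trace $\mathrm{df}$. Lemma 8(a) gives
$$\|Z^0\|_F^2+\lambda^{-1}\sum_js_j\|J_j\|^2\le6\mathcal V.\tag{9}$$
The contribution of $Z^0$ to $\langle N,\Delta\rangle$ is therefore at most $\sqrt{6\mathcal V}\|\Delta\|_\Sigma$.

By (7), every $q\times T$ matrix $O$ satisfies
$$\langle UO,\Delta\rangle\le\|O\|\,b\,\|\Delta\|_\Sigma/\lambda.\tag{10}$$
So $P(JV^\top+N')$ contributes at most $2b\|\Delta\|_\Sigma/100$. By (6),
$$\langle P^\perp N',\Delta\rangle=\langle N',P^\perp A(Q^\perp B)^\top\rangle\le\rho\|P^\perp A\|_F\|Q^\perp B\|_F\le\beta/100.$$

It remains to treat $P^\perp JV^\top$. Let $\Gamma=P^\perp J/\rho$, so that $U^\top\Gamma=0$ and $\|\Gamma\|\le1$. Because $(I-\Gamma^\top\Gamma)^2+\Gamma^\top\Gamma\preceq I$, the matrix
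$$\big(U(I-\Gamma^\top\Gamma)+\Gamma\big)V^\top$$
has spectral norm at most one. Its inner product with $\hat M$ is thus at most $\|\hat M\|_*$. Using also $\langle\Gamma V^\top,\bar M\rangle=0$ and (10), we get
$$\langle\Gamma V^\top,\Delta\rangle\le\frac\beta\lambda+\langle U\Gamma^\top\Gamma V^\top,\bar M+\Delta\rangle\le\frac\beta\lambda+\frac1{\rho^2}\sum_js_j\|J_j\|^2+\frac{b\|\Delta\|_\Sigma}\lambda.$$
Multiply by $\rho$, apply (9), and add the four contributions. ∎

We now return to (4). By (8), its first term is at least
$$\tfrac12\|\mathcal XE\|_F^2-\tfrac98b^2\ge\tfrac1{16}\zeta^2-\tfrac92\omega(\beta+b^2)-\tfrac98b^2.$$
Also $\langle DQ,\Delta\rangle_\Sigma\ge-b\zeta$ and $\|\Delta\|_\Sigma\le\zeta+b$. Lemma 12 then gives $\zeta^2/16+\beta/2+\beta'\le C\sqrt R\,\zeta+CR$. Hence
$$\zeta^2+\beta+\beta'\le CR,\tag{11}$$
which proves Theorem 3. ∎

**Proof of Corollary 4** Optimality of $\bar M$ gives $b^2/2+\lambda\|\bar M\|_*\le\lambda\|M^*\|_*$. Since $\lambda^2\ge v\sum_{i>k}\mu_i$, we also have $v(\mathrm{df}-kT)\le\lambda\|\bar M\|_*$. This proves (a).

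For (b), project the rows of $\bar M$ onto the row space of $M^*$. Neither term of its objective increases, so by uniqueness $\bar M$ is unchanged. Thus $\bar M$ and $\bar Y$ have rank at most $r$, and $b^2\le\lambda^2r/\mu_d$ by (3). Since $k=0$, we have $\mathcal V\le v(rd+u)\le\lambda^2r/\mu_d$. Conclude with $\|E\|_F^2\le\zeta^2/\mu_d$. ∎

### 3.2. Proof of Theorem 5

We work on the event of Section 3.1. Constants may now depend on $(a,\alpha)$. We bound the parts of $R$ by the error one at a time.

**The bias.** From $\langle\bar Y,\hat M\rangle\le\|\hat M\|_*$, (3) and $\bar MQ^\perp=0$, we get $\beta\ge\langle DQ^\perp,\Delta\rangle_\Sigma$. Therefore
$$\tfrac{49}{50}\beta+\langle DQ,\Delta\rangle_\Sigma\ge\big\langle DQ+\tfrac{49}{50}DQ^\perp,\,D+E\big\rangle_\Sigma\ge\tfrac{49}{50}b^2-b\zeta.$$
The first term of (4) is at least $-\|\mathcal XD\|_F^2/4\ge-9b^2/16$. Lemma 12 now gives
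$$\big(\tfrac{49}{50}-\tfrac9{16}-\tfrac3{100}\big)b^2\le2b\zeta+\sqrt{6\mathcal V}(\zeta+b)+600\mathcal V.$$
So, for every spectrum,
$$R\le C(\zeta^2+\mathcal V).\tag{12}$$
In case (ii) we have $k=0$, and (7) gives
$$v\,\mathrm{df}\le vdq\le vd\mu_1b^2/\lambda^2\le ab^2/C_1^2.$$
For large $C_1$, (12) finishes this case. Assume (i) from now on.

**Test matrices.** Put $x=\|\mathcal XE\|_F^2+vu$. For a deterministic subspace $\mathcal H\subset\mathbb R^{d\times T}$, let $\Sigma^{1/2}H$ be the orthogonal projection of $Z$ onto $\mathcal H$, and let $h=\|H\|_\Sigma$. This projection has covariance at least $(v/2)I$ on $\mathcal H$. By Lemma 8(a), $v\dim\mathcal H\le4h^2+4vu$ with high probability. By (3),
$$h^2=\langle N,H\rangle=\langle\mathcal XE,\mathcal XH\rangle+\lambda\langle\hat Y,H\rangle.$$
Consequently, for $\theta\ge0$,
$$\|\mathcal XH\|_F\le2h\ \text{ and }\ \lambda\langle\hat Y,H\rangle\le\theta h\quad\Longrightarrow\quad v\dim\mathcal H\le32x+8\theta^2.\tag{13}$$
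We apply this to two subspaces. Both involve a large integer $L=L(a,\alpha)$, chosen at the end. Only constants written $C_L$ depend on it.

**The term $kT$.** If $k<L$, then $vkT\le Lx$. Otherwise let $k_0=\lfloor k/L\rfloor\ge k/(2L)$, and let $\mathcal H$ consist of the matrices supported on the first $k_0$ rows. Since $k\le\min(\ell,d)$, Lemma 11 gives $\|\mathcal XH\|_F\le2h$.

Minimality of $k$ and (i) give $\lambda^2\le Cv\mu_k(T+k)$ and $\mu_k\le aL^{-\alpha}\mu_{k_0}$. Since $\|H\|_*^2\le\min(k,T)h^2/\mu_{k_0}$, we can use (13) with $\theta^2=CL^{-\alpha}vkT$. It yields
$$vkT/(2L)\le32x+CL^{-\alpha}vkT.$$
Because $\alpha>1$, for large $L$ we obtain in both cases
$$vkT\le C_Lx.\tag{14}$$

**The shared directions.** Let $n_j=\#\{i:\mu_is_j\ge L\lambda\}$ and $n=\sum_jn_j$. Take
$$\mathcal H=\operatorname{span}\{e_iV_j^\top:j\le q,\ i\le n_j\}\cap(\Sigma^{1/2}D)^\perp,$$
whose dimension is at least $n-1$. Then $H=HQ$, and $\langle UV^\top,H\rangle=0$ by (3).

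With $A'=HVS^{-1/2}$, we have $H=A'(VS^{1/2})^\top$ and $\|A'\|_F^2\le h^2/(L\lambda)$. Lemma 11 and (5) give $\|\mathcal XH\|_F\le2h$. For $\eta>0$,
$$\langle\hat Y,\bar M+\eta H\rangle\le\|\bar M+\eta H\|_*\le\tfrac12\|US^{1/2}+\eta A'\|_F^2+\tfrac12\|VS^{1/2}\|_F^2\le\|\bar M\|_*+\frac{\eta^2h^2}{2L\lambda}.$$
Optimizing over $\eta$ gives $\lambda\langle\hat Y,H\rangle\le h\sqrt{2\beta'/L}$. By (11), (13) and $v\le x$,
$$vn\le33x+CR/L.\tag{15}$$

**Combining the bounds.** We have $\mu_{n_j+1}s_j<L\lambda$. Condition (i) thus implies
$$\sum_i\min\{1,\mu_is_j/\lambda\}\le\sum_{i\ge1}\min\Big\{1,aL\Big(\frac{n_j+1}i\Big)^\alpha\Big\}\le CL^{1/\alpha}(n_j+1).$$
Hence $\mathrm{df}\le kT+CL^{1/\alpha}(n+q)$. From (7), (i), (14) and $\lambda^2\ge v\mu_{k+1}$,
$$vq\le vL(k+1)+v\mu_{L(k+1)}b^2/\lambda^2\le C_Lx+aL^{-\alpha}R.$$
Together with (12), (14) and (15), this gives
$$R\le C\zeta^2+C_Lx+CL^{1/\alpha-1}R.$$
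Fix $L$ large enough for (14) and for the last term to be at most $R/2$. By (8) and (11), $x\le C\zeta^2+C\omega R+vu$, where $\omega\le C_1^{-2}$. Taking $C_1$ large gives $R\le C(\zeta^2+vu)$. The upper bound is Theorem 3. ∎

### 3.3. Proof of Theorem 6

Constants depend only on $\alpha$. Note that $m^{1/(\alpha+2)}\le\kappa\le2m^{1/(\alpha+1)}$ and $\bar\sigma^2\le2$.

**(a)** Take $u=T+\kappa$ and $\lambda=2C_0\Lambda_{\lceil\kappa\rceil}$. For large $m$ we have $k\le\lceil\kappa\rceil\le\ell$, so Corollary 4(a) applies. We have $\|M^*\|_*\le\sqrt{rT}$ and
$$\frac{\lambda^2r}T\le\frac{Cr\kappa^{-\alpha}(1+\kappa/T)}m\le\frac{C\kappa^2}{m^2}.$$
The claim follows.

**(b)** We place the signal on features of small variance. An accurate estimate must then have a large trace norm, and we show that any solution with such a norm fits too much noise.

Let $p$ be an integer with $r\le p\le m$, chosen below, and let $\delta=p^{-\alpha}$. Let the columns of $M^*$ cycle through $e_{p+1},\dots,e_{p+r}$. Define
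$$\nu(K)=\frac{K^{1+\alpha/2}\,T}{\sqrt{m(T+K)}}.$$
For $L\ge1$,
$$L^{(1+\alpha)/2}\le\nu(LK)/\nu(K)\le L^{1+\alpha/2}.\tag{16}$$
At each of the two summands of $\kappa$, the function $\nu$ is at most $\sqrt{rT}$. Hence $\nu(\kappa/2)\le\sqrt{rT}$, and $K_0=\lfloor\kappa/6\rfloor$ satisfies $\nu(K_0)\le\sqrt{rT}/3$.

Apply Lemma 8(a) with $x=KT/8$ and Lemma 8(b) with $u=T+K$, and sum the failure probabilities over $K$. With the required probability, (2) holds and, for all integers $K\ge K_0$,
$$\|Z_{\le K}\|_F^2\le\frac{5KT}m,\qquad\|N_{>K}\|\le\frac{CKT}{m\,\nu(K)},\qquad\|Z_{\le K}\|_F^2\ge\frac{KT}{8m}\ \text{ if }K\le m.\tag{17}$$
An $m\times4m$ standard Gaussian matrix has all its singular values in $[\sqrt m/2,4\sqrt m]$ with probability at least $1-2e^{-cm}$ (Vershynin, 2018, Section 7.3). We assume this for the first $4m$ columns of every $X_t\Sigma^{-1/2}$. None of these events involves $\lambda$.

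Suppose that some solution, for some $\lambda$, satisfies
$$\|\hat M-M^*\|_\Sigma^2\le2^{-\alpha}\delta T/4.\tag{18}$$
Then $\|\hat M\|_\Sigma\le2\sqrt{\delta T}$. Since $\|\Sigma^{-1/2}M^*\|_F^2\le2^\alpha T/\delta$, we also have $\langle\hat M,M^*\rangle\ge T/2$. As $\|M^*\|^2\le2T/r$, it follows that $\|\hat M\|_*\ge\sqrt{rT/8}\ge\nu(K_0)$.

Let $K\in[K_0,m]$ be the largest integer with $\nu(K)\le\|\hat M\|_*$. We claim that $\|\hat M\|_*\le C\nu(K)$. For $K<m$ this follows from (16). For $K=m$, the data are interpolated by a matrix $M^0$ supported on the first $4m$ rows, with $\|M^0_t\|_\Sigma\le4$ for all $t$. Optimality of $\hat M$ gives
$$\|\hat M\|_*\le\|M^0\|_*\le4\sqrt{\min(4m,T)(4m)^\alpha T}\le C\nu(m).$$

Now let $H=\Sigma^{-1/2}Z_{\le K}/32$. By (17),
$$\|H\|_*\le\tfrac1{32}\sqrt{5\min(K,T)K^{1+\alpha}T/m}\le\nu(K)\le\|\hat M\|_*.$$
The training loss of $\hat M$ is therefore at most that of $H$. Both $H$ and $M^*$ are supported on the first $4m$ rows, so expanding the two losses gives
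$$\langle N,\hat M\rangle\ge\langle N,H\rangle-\tfrac12\|\mathcal X(H-M^*)\|_F^2\ge\langle N,H\rangle-16\|H\|_\Sigma^2-16\delta T\ge\frac{KT}{512m}-16\delta T.$$
On the other hand, split $N$ after row $LK$, for an integer $L\ge1$. By (16) and (17),
$$\langle N,\hat M\rangle\le2T\sqrt{5LK\delta/m}+CL^{(1-\alpha)/2}KT/m.$$
For a large constant $L$, the last two displays force $\delta\ge cK/m\ge c_2\kappa/m$. Here $c_2\in(0,1]$ does not depend on $p$.

Choose $p=\lceil(2m/(c_2\kappa))^{1/\alpha}\rceil$, which lies in $[r,m]$ for large $m$. Then $c\kappa/m\le\delta<c_2\kappa/m$. So (18) fails for every $\lambda$ and every solution. ∎

### 3.4. Proof of Theorem 7

**Lower bound.** Let $K$ attain the maximum defining $\psi$. Put $p=\min(K,r)$ and $n=p\max(K,T)$. Choose orthonormal matrices $H^1,\dots,H^n$ as follows.

- If $T\ge K$, take $e_ie_t^\top$ with $i\le p$ and $t\le T$.
- Otherwise, take $e_iw_j^\top$ with $i\le K$ and $j\le p$, where the $w_j$ are normalized indicators of disjoint sets of $\lfloor T/p\rfloor$ tasks.

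For $\xi\in\{\pm1\}^n$, set
$$M^\xi=\theta\,\Sigma^{-1/2}\sum_i\xi_iH^i,\qquad\theta^2=\min\Big\{\frac{\sigma^2}{4m},\frac{T\mu_K}{2n}\Big\}.$$
These matrices have rank at most $p$ and squared column norms at most $2n\theta^2/(T\mu_K)\le1$. They therefore belong to $\Theta_r$.

Changing one sign gives Kullback–Leibler divergence $2m\theta^2/\sigma^2\le1/2$, hence total variation distance at most $1/2$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), there is a $\xi$ for which the signs of $\langle\Sigma^{1/2}\tilde M,H^i\rangle$ contain at least $n/4$ errors in expectation. They then contain at least $n/8$ errors with probability at least $1/7$. Each error adds at least $\theta^2$ to the squared loss, and $n\theta^2/8\ge T\psi/64$.

**Upper bound.** Now let $K$ be the largest index at which the first entry of the minimum defining $\psi$ is at most the second. If there is none, put $K=0$ and $\tilde M=0$. Both $\mu_{K+1}$ and the first entry at $K$ are at most $\psi$.

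For $K\ge1$, keep the first $K$ features and divide the $i$-th by $\sqrt{\mu_i}$. The discarded features act as independent Gaussian noise. We obtain an isotropic model of rank at most $\min(K,r)$, with noise variances at most $\sigma^2+\mu_1$. Solve (1) in this model with
$$\lambda=C_0\sqrt{2(\sigma^2+\mu_1)(u+K)/m},$$
and return to the original coordinates. Corollary 4(b) gives
$$\|\tilde M-M^*\|_\Sigma^2\le C\lambda^2\min(K,r)+T\mu_{K+1}\le C(1+\mu_1/\sigma^2)\,u\,\psi.\qquad∎$$

## 4. Conclusion

The error of trace norm regularized MTL is bounded by the bias of the noiseless program plus an explicit variance term, for every covariance and parameter matrix. For regularly decaying and well-conditioned spectra, this bound describes the error on each instance. Under polynomial decay, the estimator stops benefiting from additional tasks before it reaches the minimax rate, and truncation with whitening removes the loss.

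Our proofs use Gaussian features and $m\gtrsim\log T$. They do not cover the sub-Gaussian designs or the smaller sample sizes allowed by Boursier et al. (2022). We also leave open a matching instance-wise bound for spectra outside Theorem 5.

## Appendix A. Proof of Lemma 8

(a) By Laurent and Massart (2000, Lemma 1), each side of
$$-2\sqrt{x\operatorname{tr}\Omega^2}\le g^\top\Omega g-\operatorname{tr}\Omega\le2\sqrt{x\operatorname{tr}\Omega^2}+2x\|\Omega\|$$
fails with probability at most $e^{-x}$. The claim follows from $\operatorname{tr}\Omega^2\le\operatorname{tr}\Omega$ and the arithmetic–geometric mean inequality.

(b) Let $G$ be a standard Gaussian $d\times T$ matrix. The Sudakov–Fernique inequality, followed by Chevet's inequality (Gordon, 1985), gives
$$\mathbb E\|W\|\le\mathbb E\|(\Sigma^{1/2}G)_{>n}\|\le\Big(\sum_{i>n}\mu_i\Big)^{1/2}+\sqrt{T\mu_{n+1}}.$$
The norm $\|W\|$ is a supremum of centered Gaussians with variances at most $\mu_{n+1}$. It therefore exceeds its mean by more than $\sqrt{2u\mu_{n+1}}$ with probability at most $e^{-u}$. Since $u\ge T$ and $1+(1+\sqrt2)^2\le9$, the Cauchy–Schwarz inequality completes the proof. ∎
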